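# Realizing a Behavioural Pseudometric without Discount is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behavioural pseudometric of Desharnais, Gupta, Jagadeesan and Panangaden assigns a distance to each pair of states of a probabilistic transition system. For a given finite system these distances can be computed in polynomial time, even if the future is not discounted. In this paper, we study the inverse problem for the undiscounted pseudometric: given a table of rational numbers, is there a finite system some of whose states have exactly these distances? We show that this is undecidable, already for tables of one fixed size. For tables of arbitrary size, it is also undecidable whether a table is a limit of realizable ones. In contrast, the distance from a table to the realizable ones can be computed to any accuracy. The key ingredient is a description of behavioural distances by partial measure-preserving bijections.

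## 1. Introduction

Desharnais, Gupta, Jagadeesan and Panangaden [8] measure how differently two states of a probabilistic transition system behave by a number in $[0,1]$. We consider their pseudometric $d$ that does not discount the future. Van Breugel, Sharma and Worrell [5] showed how to approximate $d$ by means of Tarski's decision procedure. Chen, van Breugel and Worrell [7] later proved that the distances are rational and computable in polynomial time.

The algorithm of [5] searches through tables of candidate distances. Its formula has two parts. One refers to the system at hand. The other records what is known about behavioural distances in any system, namely that they form a 1-bounded pseudometric. One may ask whether more can be known. It can: we will see that any four states satisfy

$$d(x,y)+d(y,z)+d(x,z)\;\le\;1+d(o,x)+d(o,y)+d(o,z), \tag{1}$$

which does not follow from the pseudometric axioms. So which tables consist of behavioural distances? We call these tables *behavioural*. The realizing system may have any finite number of additional states.

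The main contribution of this paper is a proof that no algorithm recognizes the behavioural tables, even among the tables of a certain fixed size. This remains so if real transition probabilities are allowed. In particular, for that size no first order formula over the reals completes the pseudometric axioms. We also characterize the limits of behavioural tables, and show that recognizing them is undecidable when the size is part of the input. On the positive side, we give an algorithm that approximates how far a table is from being behavioural.

The closest synthesis problems for this pseudometric concern a single distance. Bacci et al. [2] seek a chain with a given number of states that is close to a given chain. Kiefer and Tang [15] minimize a distance over the strategies of given Markov decision processes, which is undecidable for general strategies. In our problem the input contains no system, so a computation has to be forced by distances alone. Undecidability is known for some other realization problems, including finite subsets of CAT(0) spaces [9], quantum correlations of fixed size [10], and partial permutations with prescribed compositions [6]. We do not use these results.

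We first describe behavioural distances by partial bijections whose compositions have small domains. This description resembles the tree comparison of Lebedeva, Petrunin and Zolotov [16] and Zolotov's work on finite subsets of Wasserstein spaces [17]. Next, we encode Kari's tilings [12, 13] in such bijections. The main obstacle is that our encoding cannot state that two maps commute, so there is no grid to tile. We replace commutation by a condition on correlations, which carries a real number from one row of tiles to the next.

## 2. Systems and tables

We use the systems of [5].

**Definition 2.1.** A *probabilistic transition system* $\langle S,\pi\rangle$ consists of a finite set $S$ and a matrix $\pi:S\times S\to[0,1]\cap\mathbb Q$ each of whose rows sums to 0 or 1. A state whose row sums to 0 is *terminal*. The system is *acyclic* if its transitions of positive probability form no cycle.

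Let $e$ be a 1-bounded pseudometric on $S$. Put $\Delta(e)(s,s')=0$ if both states are terminal and $\Delta(e)(s,s')=1$ if exactly one is. Otherwise put

$$\Delta(e)(s,s')=\min_\nu\sum_{u,u'\in S}\nu(u,u')\,e(u,u'),$$

where $\nu$ ranges over the couplings of $\pi(s,\cdot)$ and $\pi(s',\cdot)$. Let $d^0=0$ and $d^{n+1}=\Delta(d^n)$. The following may be taken as the definition of $d$.

**Proposition 2.2** ([5, Section 4 and Appendix A]). *We have $d=\sup_n d^n=\Delta(d)$. Moreover, $d$ is the pointwise least 1-bounded pseudometric $e$ with $\Delta(e)\le e$.*

**Definition 2.3.** A *table* on a finite set $X$ with $|X|\ge2$ is a symmetric function $\rho:X\times X\to[0,1]$ that vanishes on the diagonal. It is *behavioural* if some system *realizes* it, that is, has states $s_x$, $x\in X$, with $d(s_x,s_y)=\rho(x,y)$ for all $x,y$.

We write $\sigma=1-\rho$ throughout, and compare tables in the maximum norm.

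**Example 2.4.** For rational $r\in(0,\frac12]$, the *tripod* $\rho_r$ has a centre $o$ at distance $r$ from three points $x_1,x_2,x_3$, which are at distance $2r$ from each other. Each tripod is a 1-bounded metric.

## 3. A characterization by partial bijections

We denote all measures by $\mu$ and ignore null sets. An automorphism $g$ of a finite measure space is *tame* if its eigenvalues are roots of unity. That is, $f\circ g=\lambda f$ with $0\ne f\in L^2$ implies that $\lambda$ is a root of unity. The restriction of a tame automorphism to an invariant set is tame, since eigenfunctions can be extended by zero.

**Definition 3.1.** A *diagram* over a finite simple graph consists of

- a finite measure space $\Omega_x$ for each node $x$, and
- for each edge $xy$, mutually inverse measure-preserving bijections $\phi_{xy}$ and $\phi_{yx}$ between a measurable subset of $\Omega_x$ and one of $\Omega_y$.

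For a walk $w$, let $\phi_w$ be the composition of the partial maps along $w$. The *weight* of $w$ is $\operatorname{wt}(w)=\mu(\operatorname{dom}\phi_w)$.

The diagram is *finite* if its spaces are finite sets and all their points have the same rational mass. It is *tame* if, for each closed walk $w$, the restriction of $\phi_w$ to any set that it maps onto itself is tame.

Replacing a backtrack $xyx$ by $x$ extends $\phi_w$. Hence, upper bounds on weights need only be checked for walks without backtracks.

**Definition 3.2.** A *model* of a table $\rho$ on $X$ is a diagram of probability spaces over the complete graph on $X$ such that, for all $x\neq y$,

$$\operatorname{wt}(xy)=\sigma(x,y)\qquad\text{and}\qquad \operatorname{wt}(w)\le\sigma(x,y)\ \text{ for every walk $w$ from $x$ to $y$.}$$

To obtain a model from a system, let $N$ be a common denominator of its probabilities and let $[N]=\{1,\dots,N\}$. List the successors of a nonterminal state $s$ as $s\cdot1,\dots,s\cdot N$, where $u$ occurs $N\pi(s,u)$ times. Give $\Omega=[N]^{\mathbb N}$ the uniform product measure. A sequence $\omega\in\Omega$ drives a run from $s$. Its *lifetime* $\ell_s(\omega)\in\mathbb N\cup\{\infty\}$ is its number of transitions.

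Let $\Gamma$ be the group of bijections of $\Omega$ that induce a permutation of the prefixes of each length. Its elements preserve the measure. Each has the form $g(i\omega)=\gamma(i)\,g_i(\omega)$ with $\gamma$ a permutation of $[N]$ and $g_i\in\Gamma$. The next result is a variation on the coupling characterization of [7].

**Proposition 3.3.** $d(s,s')=\min_{g\in\Gamma}\mu\{\ell_s\ne\ell_{s'}\circ g\}$.

*Proof.* Doubly stochastic matrices are convex combinations of permutation matrices. Therefore, for nonterminal $s,s'$,

$$\Delta(e)(s,s')=\min_\gamma\frac1N\sum_{i\in[N]} e(s\cdot i,\;s'\cdot\gamma(i)). \tag{2}$$

We first show by induction on $n$ that $d^n(s,s')\le\mu\{\ell_s\ne\ell_{s'}\circ g\}$ for all $s,s',g$. If a state is terminal, the right side equals $d(s,s')$. Otherwise it equals

$$\frac1N\sum_i\mu\{\ell_{s\cdot i}\ne\ell_{s'\cdot\gamma(i)}\circ g_i\},$$

and (2) gives the induction step.

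Conversely, let $\gamma_{s,s'}$ attain the minimum in (2) for $e=d$. Let $g_{s,s'}$ be the identity if $s$ or $s'$ is terminal. Otherwise define it letter by letter through

$$g_{s,s'}(i\omega)=\gamma_{s,s'}(i)\;g_{s\cdot i,\;s'\cdot\gamma_{s,s'}(i)}(\omega).$$

Let $e_n(s,s')$ be the probability that $\ell_s$ and $\ell_{s'}\circ g_{s,s'}$ differ and the smaller is less than $n$. Then $e_0=0$. The same decomposition, together with $\Delta(d)=d$, shows that $e_n\le d$ implies $e_{n+1}\le d$. Now let $n$ tend to infinity. ∎

The second part of the next proof combines two devices from metric geometry: homology covers modulo two [1], and the representation of a point of a quotient by the uniform distribution on its fibre [14].

**Theorem 3.4.**

1. *Every behavioural table has a tame model.*
2. *A table is realized by an acyclic system if and only if it has a finite model.*

*Proof.* Let the states $s_x$ realize $\rho$. Choose minimizers $g_{xy}=g_{yx}^{-1}$ in Proposition 3.3. Let $\Omega_x=\Omega$, and let $\phi_{xy}$ be the restriction of $g_{xy}$ to $\{\ell_{s_x}=\ell_{s_y}\circ g_{xy}\}$. This set has measure $\sigma(x,y)$. For a walk $w$ from $x$ to $y$, the map $\phi_w$ is the restriction of some $g\in\Gamma$ to a subset of $\{\ell_{s_x}=\ell_{s_y}\circ g\}$. Hence $\operatorname{wt}(w)\le\sigma(x,y)$.

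Each $g\in\Gamma$ is tame. Indeed, composition with $g$ commutes with conditional expectation on the first $n$ letters. For large $n$, this expectation turns an eigenfunction of $g$ into a nonzero eigenvector of a permutation matrix with the same eigenvalue. This proves the first claim.

If the system is acyclic, lifetimes depend only on the first $|S|$ letters. The model then descends to the finite space $[N]^{|S|}$.

Finally, let a finite model be given, with $\Omega_x=[N]$. Extend its maps to permutations $g_{xy}=g_{yx}^{-1}$. Let $G$ be the graph whose vertices are the pairs $(x,h)$, with $h$ a permutation of $[N]$, and whose edges join $(x,h)$ to $(y,g_{xy}h)$ for $y\ne x$. Put such an edge in the set $C_i$ if $h(i)\notin\operatorname{dom}\phi_{xy}$. This condition is the same from either end.

Fix a vertex $v_0$. Let $U_x$ consist of the pairs $(v,F)$, where $v$ is a vertex $(x,h)$ and $F$ is a set of edges whose boundary modulo two is $v_0+v$. If $v'$ is the neighbour of $v$ over $y$, then

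$$(v,F)\mapsto(v',F\mathbin\triangle\{vv'\}) \tag{3}$$

defines a bijection from $U_x$ to $U_y$. Since $(v_0,\emptyset)$ is such a pair, all these sets are nonempty. Give $(v,F)$ the $N$ *labels* $(i,F\cap C_i)$, $i\in[N]$.

We now build an acyclic system. Arrange all labels in one deterministic chain of states that ends in a terminal state. Distinct labels have different lifetimes and hence distance one. Each $u\in U_x$ is a state that moves uniformly to its labels. A new state $s_x$ moves uniformly to $U_x$.

Let $u=(v,F)\in U_x$ and $u'=(v',F')\in U_y$, with $x\ne y$ and $v=(x,h)$. Then $1-d(u,u')$ is the fraction of labels they share, that is, the fraction of $i$ for which $F\mathbin\triangle F'$ avoids $C_i$. The set $F\mathbin\triangle F'$ has boundary $v+v'$, so it contains a path from $v$ to $v'$. This path lies over a walk $w$ from $x$ to $y$, and it avoids $C_i$ exactly when $h(i)\in\operatorname{dom}\phi_w$. Thus $d(u,u')\ge\rho(x,y)$. Equality holds for the pairs matched by (3). Therefore $d(s_x,s_y)=\rho(x,y)$. ∎

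In a model, the domains of $\phi_{ox}$ and $\phi_{oy}$ meet in measure $\operatorname{wt}(xoy)\le\sigma(x,y)$. Inclusion–exclusion in $\Omega_o$ gives

$$\sigma(o,x)+\sigma(o,y)+\sigma(o,z)-\sigma(x,y)-\sigma(y,z)-\sigma(x,z)\le1,$$

which is (1).

**Example 3.5.** The tripod $\rho_r$ is behavioural if and only if $r\le\frac13$. Necessity follows from (1). For sufficiency, take disjoint sets $A_1,A_2,A_3$ of measure $r$ in a finite uniform space. Let $\phi_{ox_i}$ be the identity off $A_i$ and $\phi_{x_ix_j}$ the identity off $A_i\cup A_j$.

**Example 3.6.** A rational pseudometric whose distances, summed over unordered pairs, total at most one is behavioural. Take disjoint sets $A_{\{x,y\}}$ of measure $\rho(x,y)$ and let $\phi_{xy}$ be the identity off $A_{\{x,y\}}$. Every walk from $x$ to $y$ contains a path from $x$ to $y$, so the triangle inequality bounds its weight. Thus all obstructions disappear at small scales; compare Bourgain's universality theorem for the Kantorovich metric over $\ell_1$ [3].

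## 4. The approximation algorithm

Let $\mathcal U$ be the universal covering tree of the complete graph on $X$. A vertex over $x$ has one neighbour over each $y\ne x$. Fix a vertex $\tilde x$ over each $x$. Let $\theta_{xy}$ be the deck transformation that takes the neighbour of $\tilde x$ over $y$ to $\tilde y$. Note that $\theta_{yx}=\theta_{xy}^{-1}$.

Let $\Xi$ be the compact space of all sets of edges of $\mathcal U$. Put $\psi_{xy}(C)=\theta_{xy}C$ whenever $C$ contains the edge at $\tilde x$ over $xy$. For a walk $w$ from $x$, the map $\psi_w$ is a homeomorphism between clopen sets. Its domain consists of the $C$ that contain the lift of $w$ starting at $\tilde x$.

**Proposition 4.1.** *The set of tables on $X$ that have a model is closed.*

*Proof.* Given a model and $\omega\in\Omega_x$, let $C_x(\omega)$ be the union of the lifts from $\tilde x$ of the walks $w$ with $\omega\in\operatorname{dom}\phi_w$. Then $C_x(\omega)\in\operatorname{dom}\psi_w$ if and only if $\omega\in\operatorname{dom}\phi_w$. Also $C_y\circ\phi_{xy}=\psi_{xy}\circ C_x$. So the image measures on $\Xi$, with the maps $\psi_{xy}$, form a model of the same table.

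For a convergent sequence of tables, pass to a subsequence along which these measures converge weakly. The conditions on a model are equalities and weak inequalities between measures of clopen sets and entries of the table. Hence they hold in the limit. ∎

For a diagram over the complete graph with uniform probability spaces $[N]$, define *its table* by $\rho'(x,y)=1-\max_w\operatorname{wt}(w)$, where $w$ ranges over the walks from $x$ to $y$. This table is computable, as there are finitely many partial bijections of $[N]$. Replacing each edge map by the map of a heaviest walk gives a finite model of $\rho'$. So $\rho'$ is behavioural.

The rounding argument below is familiar from the approximation of actions of free groups by finite ones [4].

**Proposition 4.2.** *Let $|X|=n$, $0<\epsilon<1$, $(1-\epsilon)^L\le\epsilon$ and $N=\lceil4^{n^L}/\epsilon\rceil$. If $\rho$ has a model, then it is within $2\epsilon$ of the table of a diagram with spaces $[N]$.*

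*Proof.* Give $\Xi$ the measure under which edges are present independently with probability $1-\epsilon$. Take the product of the model with the maps $\psi_{xy}$. In the product,

- the edge $xy$ has weight at least $\sigma(x,y)-\epsilon$,
- walks from $x$ to $y$ have weight at most $\sigma(x,y)$, and
- walks of length $L$ without backtracks have weight at most $\epsilon$.

The *profile* of a point over $x$ is the set of walks from $x$ of length at most $L$ whose domain contains it. There are at most $2^{n^L}$ profiles. Let $\lambda_x(P)$ be the measure of the points with profile $P$. Let $\lambda_{xy}(P,P')$ be the measure of those that the edge $xy$ maps to a point with profile $P'$.

In the copy of $[N]$ at $x$, mark $\lfloor N\lambda_x(P)\rfloor$ elements with $P$, using disjoint sets for different $P$. For each edge $xy$ and all $P,P'$, match $\lfloor N\lambda_{xy}(P,P')\rfloor$ elements marked $P$ with elements marked $P'$. There are enough elements on both sides. The edge $xy$ now has weight at least $\sigma(x,y)-2\epsilon$.

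Suppose that an element marked $P$ lies in the domain of a walk $w$ of length at most $L$. Then $w\in P$. This follows by induction on the length, because each matched pair of marks is witnessed by a point of the product. Hence no walk of length at most $L$ has gained weight.

A longer walk without backtracks has weight at most that of its first $L$ steps. So every walk from $x$ to $y$ has weight at most $\max\{\sigma(x,y),\epsilon\}$. ∎

**Theorem 4.3.** *A table is a limit of behavioural tables if and only if it has a model. The distance from a rational table to the set of behavioural tables can be computed to any desired accuracy.*

*Proof.* The first claim follows from Theorem 3.4 and Propositions 4.1 and 4.2. For the second, enumerate the diagrams with spaces $[N]$, with $N$ as in Proposition 4.2. Return the least distance from the input to one of their tables. These tables are behavioural, and every behavioural table is within $2\epsilon$ of one of them. So the error is at most $2\epsilon$. ∎

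## 5. Networks and tilings

We now express dynamical systems by tables, in three steps. Each problem below has a notion of solution, of finite solution and of tame solution. The solutions of a table are its models. We say that a problem $B$ *encodes* a problem $A$ if

- every solution of $A$ yields a solution of $B$, which is finite if the given one is, and
- every solution of $B$ yields a solution of $A$, which is tame if the given one is.

This relation is transitive.

A table bounds all walks and prescribes a number for every pair of points. The first step removes both restrictions.

**Definition 5.1.** A *network* is a finite simple graph with a rational *mass* $m(x)\in[0,1]$ for each node and finitely many *constraints* $(x,y,H,c)$. Here $H$ is a set of nodes containing $x$ and $y$, and $c\in[0,1]$ is rational. A *solution* is a diagram over the graph such that

- $\mu(\Omega_x)=m(x)$ for each node,
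- $\operatorname{wt}(xy)=\min\{m(x),m(y)\}$ for each edge, and
- for each constraint, every walk from $x$ to $y$ within $H$ has weight at most $c$.

Thus each edge embeds the smaller space in the larger one.

**Proposition 5.2.** *From a network one can compute a rational table that encodes it. The size of the table depends only on the graph and the number of constraints.*

*Proof.* Let the constraints be $(x_j,y_j,H_j,c_j)$, $j\in J$. For each $j$, attach to $x_j$ and to $y_j$ a new leaf of the same mass, add these leaves to $H_j$, and make them the ends of constraint $j$. The new network encodes the old one. So we may assume that $x_j$ and $y_j$ are distinct, nonadjacent, and in no $H_i$ with $i\ne j$.

For distinct nodes put

$$u(x,y)=\begin{cases}\min\{m(x),m(y)\}+|\{j: x,y\in H_j\}|&\text{if $x,y$ are adjacent,}\\ 1+c_j&\text{if }\{x,y\}=\{x_j,y_j\},\\ 1+|J|&\text{otherwise.}\end{cases}$$

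We introduce *types* $\tau$, and give each node $x$ an amount $m_\tau(x)$ of each type. Amounts not mentioned are zero.

- The *core* has amount $m(x)$ at each $x$.
- For $j\in J$, the *layer* $j$ has amount 1 at each node of $H_j$.
- For distinct nonadjacent $x,y$, the *pair* $\{x,y\}$ has amount $u(x,y)$ at $x$ and at $y$.
- For each $x$, a *filler* has the amount at $x$ that brings the total at $x$ to $W$.

Here $W$ is a sufficiently large integer. The points of the table are the nodes and the types, with

$$\sigma(x,y)=\frac{u(x,y)}W,\qquad\sigma(x,\tau)=\frac{m_\tau(x)}W,\qquad\sigma(\tau,\tau')=0\quad(\tau\ne\tau').$$

In the rest of the proof we multiply the measures of models by $W$.

*From a model to a solution.* The domain of $\phi_{x\tau}$ has measure $m_\tau(x)$. The walks $\tau x\tau'$ have weight zero, so these domains are disjoint. They therefore partition $\Omega_x$ into parts, one of each type. The walks $\tau xy\tau'$ have weight zero, so each $\phi_{xy}$ preserves types.

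Let $x,y$ be adjacent. The domain of $\phi_{xy}$ meets type $\tau$ in measure at most $\min\{m_\tau(x),m_\tau(y)\}$. These bounds sum to $u(x,y)$, so all are attained. Hence $\phi_{xy}$ embeds the smaller core in the larger one and is a bijection on each common layer.

Restrict the maps to the cores. A walk of the network from $x_j$ to $y_j$ within $H_j$ carries all of layer $j$. Its weight in the model is at most $1+c_j$, so its weight on the cores is at most $c_j$. Restriction preserves tameness.

*From a solution to a model.* For each type $\tau$ other than the core, take a space $L_\tau$ whose measure is the amount specified above. For the core, take a space $L_\tau$ of measure 1. The space of a node $x$ is the disjoint union of $\Omega_x$ and the $L_\tau$ of the layers, pairs and filler present at $x$. The space of a type $\tau$ is $L_\tau$, padded to measure $W$. The maps are as follows.

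- From a node to a type, embed the part of that type in $L_\tau$. Use any embedding for the core and the identity otherwise.
- Between adjacent nodes, use the given map on the core and the identity on common layers.
- Between nonadjacent nodes $x,y$, use only the identity on $L_{\{x,y\}}$.
- Between types, use the empty map.

For a finite solution, first multiply all spaces by a finite set, so that all amounts and $W$ are multiples of the mass of a point, as is 1. All new spaces can then be finite. In general, first replace each $\Omega_x$ by its image in $\Xi$ as in Proposition 4.1, with empty maps for missing edges, and multiply by $[0,1]$. The spaces are then standard and nonatomic. In both cases the required embeddings exist.

All edges have the required weights and all maps preserve types. This gives the bounds for walks that start or end at a type. Consider a walk between distinct nodes $x$ and $y$. We distinguish two cases.

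- The walk visits a type or steps between nonadjacent nodes. Then its domain lies in a single type $\tau$, so its weight is at most $\min\{m_\tau(x),m_\tau(y)\}\le u(x,y)$.
- The walk is a walk of the network. Its weight is then its weight in the solution plus the number of $j$ for which it stays within $H_j$. This is clearly at most $u(x,y)$ unless $\{x,y\}=\{x_j,y_j\}$. In that case it is at most $c_j+1$ if the walk stays within $H_j$, and at most 1 otherwise. ∎

Next we introduce the dynamical systems to be encoded.

**Definition 5.3.** A *piecewise affine relation* on $[0,1]^k$ is a set

$$R=\{(p,q)\in[0,1]^k\times[0,1]^k:\Lambda_j(p,q)=0\text{ for some }j\},$$

given by finitely many affine maps $\Lambda_j$ with integer coefficients and a common codomain. A *trajectory* of $R$ is a probability space $I$ with an automorphism $T$ and a measurable $p:I\to[0,1]^k$ such that $(p,p\circ T)\in R$ almost everywhere. It is *finite* if $I$ is finite and uniform and $p$ takes rational values. It is *tame* if $T$ is.

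For rational vectors $b,c$ with $0\le c_l\le b_l\le1$, the solutions of the *moment problem* $(R,b,c)$ are the trajectories with $\int p_l=b_l$ and $\int p_l^2=c_l$ for all $l$.

Following Kari [12, 13], we represent numbers by densities of bits and check affine equations with bounded carries. Unlike Kari, we represent each number twice.

Let the integer $C\ge1$ bound the absolute values of the components of all $\Lambda_j$ on the unit cube. A *tile* is a tuple $(j,\alpha,\beta,\alpha',\beta',\kappa)$. Here $j$ indexes one of the affine maps, $\alpha,\beta,\alpha',\beta'\in\{0,1\}^k$, and $\kappa$ is an integer vector with entries in $[-C,C]$, of the length required by (T1) below.

**Definition 5.4.** A *tiling* for $(R,b,c)$ is a probability space $Y$ with automorphisms $a$ and $t$ and a measurable assignment of tiles to its points, such that

- **(T1)** $j\circ a=j$ and $\kappa\circ a-\kappa=(\Lambda_j(\alpha,\beta),\ \alpha-\alpha',\ \beta-\beta')$,
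- **(T2)** $\alpha\circ t=\beta$ and $\alpha'\circ t=\beta'$,
- **(T3)** for all $l$, we have $\int\beta_l=\int\beta'_l=b_l$, and $\int\beta_l\cdot(\beta'_l\circ g)=c_l$ for all $g$ in the group $K$ generated by $a$ and $t^{-1}at$.

It is *finite* if $Y$ is finite and uniform, and *tame* if $t$ is.

The orbits of $a$ play the role of rows. Since $a$ and $t$ need not commute, $t$ may scatter a row over many rows. Condition (T3) forces all of them to represent the same numbers.

**Proposition 5.5.** *The problem of finding a tiling encodes the moment problem.*

*Proof. From a trajectory to a tiling.* Write $q=p\circ T$. Let $\mathbb T$ be $[0,1)$ with addition modulo one. For a finite trajectory, take instead a finite subgroup that contains all values of the $p_l$ modulo one. Let $Y=I\times(\mathbb T^k)^4$ and

$$\begin{aligned}a(\iota,\xi,\eta,\xi',\eta')&=(\iota,\ \xi+p(\iota),\ \eta+q(\iota),\ \xi'+p(\iota),\ \eta'+q(\iota)),\\ t(\iota,\xi,\eta,\xi',\eta')&=(T\iota,\ \eta,\ \xi,\ \eta',\ \xi').\end{aligned}$$

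Let $j$ be the least index with $\Lambda_j(p,q)=0$. Using real arithmetic and rounding each component, put

$$\alpha=\lfloor\xi+p\rfloor,\quad\beta=\lfloor\eta+q\rfloor,\quad\alpha'=\lfloor\xi'+p\rfloor,\quad\beta'=\lfloor\eta'+q\rfloor,\quad\kappa=\lfloor F\rfloor,$$

where $F=-(\Lambda_j(\xi,\eta),\ \xi-\xi',\ \eta-\eta')$.

We have $\xi\circ a=\xi+p-\alpha$, and likewise for the other coordinates. Hence $F\circ a-F$ is the right side of the carry equation in (T1). This is an integer vector, so it also equals $\kappa\circ a-\kappa$. Condition (T2) is immediate.

Each $g\in K$ fixes $\iota$ and translates the other coordinates by amounts that depend only on $\iota$. Given $\iota$, the bits $\beta_l$ and $\beta'_l\circ g$ are therefore independent, each with mean $q_l$. This gives (T3).

*From a tiling to a trajectory.* Let $E_1$, $E_2$ and $E_3$ be the conditional expectations onto the functions invariant under $a$, under $t^{-1}at$, and under $K$, respectively. Put $p=E_1\alpha$ and $q=E_1\beta$. Since $j$ is $a$-invariant, applying $E_1$ to (T1) gives

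$$\Lambda_j(p,q)=0,\qquad E_1\alpha'=p,\qquad E_1\beta'=q.$$

We claim that $q=p\circ t$. Since $E_2(f\circ t)=(E_1f)\circ t$, condition (T2) gives $E_2\beta=E_2\beta'=p\circ t$. Since $E_3=E_3E_1$, we also have $E_3\beta=E_3\beta'$.

We use the mean ergodic theorem of Alaoglu and Birkhoff: for any group of unitary operators, the projection of a vector onto the invariant vectors lies in the closed convex hull of its orbit. With (T3), it gives

$$\|E_i\beta_l\|^2=\langle\beta_l,E_i\beta'_l\rangle=c_l\qquad(i=1,2,3).$$

Now $E_3\beta_l$ is an orthogonal projection of both $E_1\beta_l$ and $E_2\beta_l$, and it has the same norm as they do. So all three are equal, which proves the claim.

Thus $(Y,t,p)$ is a trajectory. Its moments are those of $q$, namely $b$ and $c$. ∎

**Proposition 5.6.** *From $(R,b,c)$ one can compute a network that encodes the problem of finding a tiling. Its graph and its number of constraints depend only on the given presentation of $R$.*

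*Proof.* The network has nine *main* nodes of mass 1. They form a triangle $v_0v_1v_2$ and triangles $v_iv_i'v_i''$ for $i\in\mathbb Z_3$. In a solution their edges are isomorphisms. Let $t_i$ be the map of the edge $v_iv_{i+1}$, and $a_i$ the map of the walk $v_iv_i'v_i''v_i$.

To *declare a set* of mass $m$ at a main node $v$ is to attach a leaf of mass $m$ to $v$. We identify the leaf with its image in $\Omega_v$. Let $A$ and $B$ be declared at equal or adjacent main nodes $v$ and $v'$. The constraint $(A,B,\{A,v,v',B\},0)$ says precisely that $A$ and $B$ are disjoint, after transport along the edge if $v\ne v'$.

We can therefore declare the complement of a set, as a disjoint set of complementary mass. This lets us express inclusions and equalities. Proceeding one edge at a time, we can also declare images and preimages under $a_i$ and $t_i$.

Code the tiles by $h$ bits, which include the entries of $\beta$ and $\beta'$. Let $\varepsilon=1/(6h+2)$. At each $v_i$ we declare the following.

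1. A set $Y_i$ of mass $\varepsilon$, with $a_iY_i=Y_i$ and $t_iY_i=Y_{i+1}$.

2. Sets of mass $\frac12$, one for each bit. Their indicator functions assign $h$ bits to each point.

3. Sets that enforce the local rules on $Y_i$. The bits must code tiles and satisfy (T1) and (T2). This forbids certain values of the $3h$ bits at $\omega$, $a_i\omega$ and $t_i\omega$. Each prohibition has the form
$$Y_i\cap S_1\cap\dots\cap S_{3h}=\emptyset \tag{4}$$
for declared sets $S_n$ of mass $\frac12$. For each prohibition, declare pairwise disjoint sets $P_0,P_1,\dots,P_{3h}$ of masses $1-3h\varepsilon,\varepsilon,\dots,\varepsilon$. Require $P_0\cap Y_i=\emptyset$, and $P_n\cap S_n=\emptyset$ for $n\ge1$. The $P_n$ cover the space, so (4) follows.

4. For each $l$, sets $D\subseteq Y_i\cap\{\beta_l=1\}$ and $\bar D\subseteq Y_i\cap\{\beta_l=0\}$ of masses $\varepsilon b_l$ and $\varepsilon(1-b_l)$. The masses force both inclusions to be equalities. Declare $D'$ and $\bar D'$ in the same way for $\beta_l'$.

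For the sets of item 4, add the constraints

$$(D,\ D',\ H\cup\{D,D'\},\ \varepsilon c_l)\qquad\text{and}\qquad(D,\ \bar D',\ H\cup\{D,\bar D'\},\ \varepsilon(b_l-c_l)),$$

where $H=\{v_i,v_i',v_i'',v_{i+1},v_{i+1}',v_{i+1}''\}$.

The maps $g$ of the closed walks at $v_i$ within $H$ form the group generated by $a_i$ and $t_i^{-1}a_{i+1}t_i$. The two constraints say that, for all such $g$,

$$\mu(D\cap g^{-1}D')\le\varepsilon c_l\qquad\text{and}\qquad\mu(D\cap g^{-1}\bar D')\le\varepsilon(b_l-c_l).$$

As $g$ preserves $Y_i$, the left sides sum to $\varepsilon b_l$. So the constraints are equivalent to $\mu(D\cap g^{-1}D')=\varepsilon c_l$ for all $g$.

*From a solution to a tiling.* Let $Y$ be the disjoint union of $Y_0,Y_1,Y_2$ with normalized measure. Let $a$ and $t$ act as $a_i$ and $t_i$ on $Y_i$. We have just verified (T1)–(T3). On each $Y_i$, the map $t^3$ is a restriction of the map of a closed walk. If the solution is tame, then so is $t^3$, and hence so is $t$.

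*From a tiling to a solution.* Scale $Y$ to measure $\varepsilon$ and add an interval $Z$ of measure $1-\varepsilon$. Put this space at every main node. On $Y$, let the edges $v_iv_{i+1}$ carry $t$, the edges $v_iv_i'$ carry $a$, and the other main edges the identity. On $Z$, all carry the identity. Let $Y_i=Y$, and extend each bit to $Z$ so that it equals 1 on a set of total measure $\frac12$.

All declared sets are now determined, except for the $P_n$. By (4), we can put each point of $Y$ in $P_n$ for the least $n\ge1$ such that the point is not in $S_n$. Then enlarge $P_1,\dots,P_{3h}$ in turn to measure $\varepsilon$, using unassigned points outside the corresponding $S_n$. Such points have measure at least $\frac12-3h\varepsilon=\varepsilon$. Let $P_0$ be the rest.

For a finite tiling, first multiply $Y$ by a finite set on which $a$ and $t$ act trivially, so that all masses are multiples of the mass of a point. Then $Z$ can be taken finite. ∎

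## 6. Undecidability

The moments of a computation are not known in advance. We first dispose of them.

**Proposition 6.1.** *Let $Q$ be a piecewise affine relation and let $r\in[0,1]$ be rational. One can compute a rational table that encodes the problem of finding a trajectory of $Q$ with $p_1=r$ almost everywhere. The size of the table does not depend on $r$.*

*Proof.* Add a coordinate $p_0$. Let $R$ consist of the pairs with $p_0=q_0=0$, and of those with $p_0=q_0=1$ whose other coordinates are related by $Q$. Prescribe the moments $(\frac14,\frac14)$ for $p_0$, $(r,r^2)$ for $p_1$, and $(\frac12,\frac38)$ for every other coordinate.

In a solution of this moment problem, $p_1$ has variance zero. Restricting to the invariant set $\{p_0=1\}$, which has measure $\frac14$, gives a trajectory of $Q$ with $p_1=r$.

Conversely, give such a trajectory total mass $\frac14$ and put $p_0=1$ on it. Add finitely many fixed points of total mass $\frac34$, with $p_0=0$ and $p_1=r$. Consider another coordinate, with moments $b$ and $c$ on the original trajectory. On the fixed points, let it take the values $0$, $\frac12$ and $1$ with masses

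$$\frac{3b-2c}4,\qquad\frac12-b+c,\qquad\frac{1+b-2c}4.$$

These are nonnegative because $0\le c\le b\le1$ and $b-c\le\frac14$. They sum to $\frac34$, and they bring the moments to $\frac12$ and $\frac38$. For a finite trajectory they are rational, and taking copies makes the measure uniform.

Now apply Propositions 5.5, 5.6 and 5.2. ∎

We will use the following observation. Suppose that $Q$ admits an infinite sequence of successively related points, all with first coordinate $r$. By compactness, the two-sided sequences of this kind form a nonempty compact set. By the Krylov–Bogolyubov theorem, this set carries a shift-invariant probability measure. So $Q$ has a trajectory with $p_1=r$.

Recall the standard coding of a deterministic Turing machine $M$ with a two-way tape (see, for example, [13]). Its symbols are the even digits in an odd base $B\ge3$, with 0 as the blank. A configuration is a point $(\gamma,x,y)\in[0,1]^3$. The rational number $\gamma$ codes the state and the scanned symbol. The base $B$ expansions of $x$ and $y$ list the cells to the left and right of the head, nearest first.

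An instruction that applies at $\gamma$, writes $u$ and moves right contributes one affine piece for each symbol $v$:

$$x'=\frac{u+x}B,\qquad y'=By-v,\qquad\gamma'\text{ codes the new state and }v.$$

Left moves are symmetric. Call the resulting relation $Q_M$. The condition $y'\in[0,1]$ means $y\in[v/B,(v+1)/B]$, and these intervals are disjoint. So $Q_M$ is a partial function that simulates $M$. It is undefined when $\gamma$ is halting.

**Theorem 6.2.** *There is an $n$ such that the set of behavioural tables on $n$ points is $\Sigma^0_1$-complete. More precisely, given an instance of the halting problem, one can compute a rational table on $n$ points with the following properties.*

1. *If the instance halts, the table is realized by an acyclic system.*
2. *If it does not halt, the table is realized by no finite system, even with real transition probabilities.*
3. *In both cases, the table is a limit of behavioural tables, and hence a pseudometric.*

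*Proof.* The behavioural tables can be enumerated, since distances are exactly computable [7].

Fix a universal machine $M$. It starts on a blank cell with its input to the right, so its initial configuration is $(\gamma_0,0,r)$ with $r$ rational. Define a relation $Q$ on points $(r,z,\gamma,x,y)\in[0,1]^5$, where we write $\zeta=1+5z\in[1,6]$. There are two kinds of step, and both preserve the first coordinate.

- An *ordinary* step applies $Q_M$ to $(\gamma,x,y)$ and has $\zeta'=2\zeta$ or $\zeta'=\zeta/3$. One of these two values always lies in $[1,6]$.
- A *reset* applies when $\gamma$ is halting. It leads to $(r,0,\gamma_0,0,r)$.

The coordinate $\zeta$ is an aperiodic clock, as in [12]. Take the table of Proposition 6.1 for $Q$ and the code $r$ of the input. Its size $n$ is fixed.

If $M$ halts, its computation followed by a reset is a cycle of rational points, and hence a finite trajectory. So the table has a finite model, and Theorem 3.4 gives the first property.

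Suppose that the table is realized. It has a tame model by Theorem 3.4, or by Proposition A.1 if the probabilities are real. So $Q$ has a tame trajectory with first coordinate $r$. Assume that almost no step is a reset. Since $\log_6\frac13=\log_62-1$, the function

$$f=\exp(2\pi\mathrm i\log_6\zeta)$$

satisfies $f\circ T=\exp(2\pi\mathrm i\log_62)\,f$. As $\log_62$ is irrational, this contradicts tameness.

So resets have positive measure. By Poincaré recurrence, some orbit contains two resets. Between consecutive resets it follows a halting computation of $M$ on the input. This proves the second property.

Whether or not $M$ halts, $Q$ admits an infinite sequence from $(r,0,\gamma_0,0,r)$. So the table has a model, and Theorem 4.3 gives the third property. ∎

**Corollary 6.3.** *For this $n$, no formula of the first order theory of real closed fields singles out the behavioural tables among the rational ones. Furthermore, no computable function of a behavioural table on $n$ points bounds the number of states needed to realize it.*

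*Proof.* Tarski's procedure would decide such a formula. For the second claim, fix a number of states. By Proposition 2.2, realizability with that many states and real probabilities is a first order sentence. A computable bound would therefore separate the first two cases of Theorem 6.2. ∎

For limits we use Hooper's theorem [11]: it is undecidable whether a Turing machine has an *immortal* configuration. This is a configuration, with arbitrary state and possibly infinitely many nonblank cells, from which the machine never halts.

**Theorem 6.4.** *It is undecidable whether a rational table, of arbitrary size, is a limit of behavioural tables.*

*Proof.* Given $M$, add a constant first coordinate to $Q_M$ and take the table of Proposition 6.1 with $r=0$. By Theorem 4.3, it is a limit of behavioural tables if and only if $Q_M$ has a trajectory. This holds if and only if $Q_M$ admits an infinite sequence.

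An immortal configuration gives such a sequence. Conversely, each step of such a sequence pushes a digit onto one of $x,y$ and pops a digit from the other. The intervals $[v/B,(v+1)/B]$ are disjoint. So, by induction on nesting, a pop that matches an earlier push returns the digit pushed and restores the earlier value. The unmatched pops occur when the head enters a cell for the first time. Writing their digits in those cells gives an immortal configuration. ∎

## 7. Conclusion

Undiscounted behavioural distances can be computed from a system in polynomial time, but no algorithm decides whether given distances come from a finite system. The distance from a table to the behavioural ones can be approximated, although one cannot decide in general whether it is zero.

Proposition 3.3, the rounding in Proposition 4.2, the carries in (T1) and the coding of machines are variations on known arguments. To our knowledge, Theorems 3.4, 4.3, 6.2 and 6.4 are new, as is the use of (T3) in place of a grid.

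The number $n$ that our proof yields is very large, and we do not know the least size at which undecidability begins. We have also not treated discount factors smaller than one. Our realization uses arbitrarily many states at mutual distance one, which discounting rules out in these systems.

## Appendix A. Real transition probabilities

With real probabilities we again put $d=\sup_nd^n$. Proposition 2.2 remains valid, since $\Delta$ is monotone and nonexpansive in the maximum norm. There may be no common denominator, so we construct the model differently.

**Proposition A.1.** *A table realized by a finite system with real transition probabilities has a tame model.*

*Proof.* For this construction, let each terminal state move to itself, while still calling it terminal. For all states $s,s'$, choose a coupling $\nu_{s,s'}$ of their transition distributions. Take it optimal for $d$ if neither state is terminal. Take $\nu_{s,s}$ diagonal, and let $\nu_{s',s}$ be the transpose of $\nu_{s,s'}$.

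We define random states $Z_n(v)$ for the vertices $v$ of the tree $\mathcal U$ of Section 4. Put $Z_0(v)=s_x$ for $v$ over $x$. Given $Z_0,\dots,Z_n$, let $Z_{n+1}$ be the tree-indexed Markov chain whose law on each edge $vv'$ is $\nu_{Z_n(v),Z_n(v')}$. These laws have consistent marginals. The law of the whole process is invariant under deck transformations. Let $\ell(v)$ be the first $n$ at which $Z_n(v)$ is terminal, or $\infty$ if there is none.

Let $v$ and $v'$ lie over $x$ and $y$. Given the past, their next states are coupled, and optimally so if $v$ and $v'$ are adjacent. Apply the two inductions in the proof of Proposition 3.3, allowing any initial configuration. They show that $\ell(v)\ne\ell(v')$ has probability at least $\rho(x,y)$, with equality for adjacent vertices.

Let each $\Omega_x$ be the sample space of $Z$. Let $\phi_{xy}$ be the action of $\theta_{xy}$, restricted to the event that $\ell$ agrees at $\tilde x$ and its neighbour over $y$. On the domain of $\phi_w$, the function $\ell$ agrees at the two ends of the lift of $w$. So this is a model.

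It remains to show that each deck transformation $g\ne1$ is tame. Such a $g$ translates $\mathcal U$ along an axis. Let $f$ depend on finitely many variables $Z_i(v)$, all with $i\le n$.

The tuples $(Z_0(v),\dots,Z_n(v))$ form a tree-indexed Markov chain with finitely many states. Indeed, along an edge $vv'$, the variable $Z_{i+1}(v')$ is drawn from a law determined by $Z_i(v)$, $Z_i(v')$ and $Z_{i+1}(v)$. Let $P$ be the stochastic matrix of this chain for one period along the axis. By the Markov property, there are an $m_0$ and vectors $u,u'$ with

$$\langle f\circ g^m,f\rangle=u^{\mathsf T}P^{\,m-m_0}u'\qquad(m\ge m_0).$$

The eigenvalues of modulus one of a finite stochastic matrix are roots of unity, and its powers are bounded. So if $|\lambda|=1$ and $\lambda$ is not a root of unity, the averages of $\lambda^{-m}\langle f\circ g^m,f\rangle$ tend to zero. By the mean ergodic theorem, $f$ is orthogonal to the eigenspace of $\lambda$. Such functions $f$ are dense in $L^2$, so this eigenspace is zero. ∎
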